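# When are the binomial mixing probabilities right? Likelihood ratio tests for pleiotropic linkage with prescribed directions of effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Chang showed that binomial mixing probabilities are wrong for the likelihood ratio test of linkage in the single factor model, whose parameter space has several sheets over the orthant of variances. Prescribing the direction of the gene's effect on every trait keeps only one sheet. We ask whether the binomial probabilities then return. We work in the Gaussian limit problem for sib-pairs with proportional polygenic and environmental covariance matrices, prescribe directions for $m$ mutually uncorrelated traits out of $k$, and let $k\to\infty$. If $m/k^{2/3}\to\infty$, in particular if $m=k$, the number of these $m$ variances estimated positive is asymptotically binomial in total variation. If $m/k^{2/3}\to0$, it is not: the binomial probability of $j$ must be multiplied by twice the probability that a $\chi^2_j$ variable exceeds an independent $\chi^2_{m-j}$ variable. The case where $m$ is of exact order $k^{2/3}$ is left open.

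## 1. Introduction and main results

When $m$ parameters with uncorrelated estimators are tested against nonnegative alternatives, the number estimated positive is asymptotically $B(m,\tfrac12)$ under the null hypothesis (Kudô, 1963; Self and Liang, 1987). These mixing probabilities were carried over to multivariate variance components linkage tests, in which a major gene contributes a covariance matrix $aa^T$ (Amos *and others*, 2001).

Han and Chang (2008) showed that the transfer fails: either all the variances $a_i^2$ are estimated positive or none is. They observed that the parameter space is not an orthant, because the signs of the covariances $a_ia_j$ select one of several sheets. Biological knowledge can prescribe these signs, and on a single sheet the variances do parametrize the model. Are the mixing probabilities then binomial?

They are not for two traits (Section 3). Here we answer the question as the number of traits $k$ grows, in the Gaussian limit problem and under the covariance assumptions of Section 2. The answer depends on the number $m$ of prescribed signs. For $m\gg k^{2/3}$ the binomial probabilities are asymptotically correct in total variation. For $m\ll k^{2/3}$ they are incorrect, and we give an explicit replacement.

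The problem is to find the support size of the maximizer of a Gaussian quadratic form over unit vectors with sign constraints. For $m=k$ this is nonnegative principal component analysis, whose optimal value was found to first order by Montanari and Richard (2016). Amelunxen and Lotz (2014) asked for analogues of the classical mixture formulas for Gaussian matrices restricted to cones. Supports have been studied on the simplex, where optimizers are very sparse (Chen *and others*, 2013). The scale $k^{2/3}$ is known from the decorrelation of nested random matrices (Forrester and Nagao, 2011; Bao *and others*, 2025). These works do not determine the mixing probabilities.

A central limit theorem would not determine them either, since it permits oscillation between neighbouring probabilities. Our main step excludes such oscillation by comparing the chance that a candidate maximum is global in problems of different dimensions.

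## 2. Background

### 2.1. *The single factor model with prescribed directions*

We observe independent sib-pairs with normal trait vectors $y_1,y_2\in\mathbb R^k$. The sharing proportion $\pi$ has mean $\tfrac12$ and positive variance. Given $\pi$, each sib has covariance matrix $A+G+E$, and the cross-covariance is $\pi A+\tfrac12G$. We test $A=0$ against
$$A=aa^T,\qquad a_1\ge0,\dots,a_m\ge0,$$
where $1\le m\le k$. The matrices $G$ and $E$ are estimated freely. We assume the following about their true values.

**(A1)** $G$ and $E$ are positive definite and proportional.

**(A2)** The first $m$ traits are mutually uncorrelated.

Assumption (A1) holds in the main simulations of Han and Chang. Assumption (A2) is the counterpart of the condition for binomial probabilities in the classical problem.

### 2.2. *The Gaussian limit problem*

Given $\pi$, the vectors $(y_1\pm y_2)/\sqrt2$ are independent, with covariance matrices $\Sigma_\pm\pm(\pi-\tfrac12)A$, where $\Sigma_\pm=(1\pm\tfrac12)(A+G)+E$. Take $\Sigma_\pm$ as the nuisance parameters. At $A=0$ their scores are uncorrelated with the score for $A$, whose information form is
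$$\tfrac12\operatorname{Var}(\pi)\sum_\pm\operatorname{tr}\{(\Sigma_\pm^{-1}A)^2\}.$$
By (A1) this is a multiple of $\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F^2$, with $\Sigma=G+E$. By (A2) the constraints on $\Sigma^{-1/2}a$ have orthogonal normals. After a rotation they define the cone
$$K=[0,\infty)^m\times\mathbb R^f,\qquad f=k-m.$$

The limit problem of Self and Liang (1987) is therefore to project $W$ onto $\{xx^T:x\in K\}$. Here $W$ belongs to the Gaussian orthogonal ensemble (GOE): it is symmetric, with independent entries $W_{ii}\sim N(0,1)$ and $W_{ij}\sim N(0,\tfrac12)$ for $i<j$. The test statistic is
$$LRT=\max(\lambda_K,0)^2,\qquad \lambda_K=\max\{x^TWx:x\in K,\ |x|=1\}.$$

Following Han and Chang, let $\nu$ be the number of variances estimated positive in this problem. If $\lambda_K>0$, then almost surely $\nu=f+|\hat J|$, where $\hat J$ is the set of $i\le m$ at which the maximizer is nonzero. Otherwise $\nu=0$. This exception requires every $W_{ii}\le0$, so it has probability at most $2^{-k}$ and does not affect our limits.

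### 2.3. *Standard facts*

The *compression* of a matrix to a subspace is the restriction of its quadratic form. The letter $C$ denotes absolute constants. For the first two facts see Anderson *and others* (2010) and Adler and Taylor (2007).

**(F1)** The eigenvalues $\mu_1>\dots>\mu_n$ of a GOE matrix of order $n$ have density proportional to $e^{-\sum\mu_\alpha^2/2}\prod_{\alpha<\beta}(\mu_\alpha-\mu_\beta)$. The eigenvectors form an independent uniform frame. The variable $n^{1/6}(\mu_1-\sqrt{2n})$ converges in distribution (Tracy and Widom, 1996).

**(F2)** Let $X,Y$ be centred Gaussian processes, and let $F$ be deterministic and bounded above. If the increments of $X$ have variances at least those of $Y$, then $\mathbb E\sup(F+X)\ge\mathbb E\sup(F+Y)$. If $X$ has variance at most $v$ everywhere, then $\sup(F+X)$ has variance at most $v$, and differs from its mean by more than $t$ with probability at most $2e^{-t^2/2v}$.

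**(F3)** If $X_n\ge Y_n-o_P(1)$ and both sequences have the same limit in distribution, then $X_n-Y_n=o_P(1)$. This follows by comparing the expectations of their arctangents.

Comparing $x^TWx$ with $\sqrt2\,g\cdot x$ on the unit sphere, for standard normal $g$, gives $0\le\mathbb E\mu_1\le\sqrt{2n}$. Also $\operatorname{Var}\mu_1\le1$.

## 3. Mixing probabilities for many traits

Write $w_j=P(\nu=f+j)$ and $B_j=\binom mj2^{-m}$ for $0\le j\le m$.

For $k=m=2$, exactly one variance is estimated positive when $W_{12}<0$ and $\max(W_{11},W_{22})>0$. Thus $w_1=3/8$, whereas $B_1=1/2$.

**Theorem.** *Consider the limit problem of Section 2.2, and let $k\to\infty$ with $1\le m=m(k)\le k$.*

*(a) If $m/k^{2/3}\to\infty$, then*
$$\sum_{j=0}^m|w_j-B_j|\to0.$$

*(b) If $m/k^{2/3}\to0$, then*
$$\sum_{j=0}^m\left|w_j-2B_j\,P(\chi^2_j>\chi^2_{m-j})\right|\to0,$$
*where the two chi-square variables are independent and $\chi_0^2=0$.*

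Table 1. Limiting mixing probabilities for fixed $m$, with binomial probabilities in parentheses.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| $m=1$ | 0 (0.5) | 1 (0.5) | | | |
| $m=2$ | 0 (0.25) | 0.5 (0.5) | 0.5 (0.25) | | |
| $m=3$ | 0 (0.125) | 0.2197 (0.375) | 0.5303 (0.375) | 0.25 (0.125) | |
| $m=4$ | 0 (0.0625) | 0.0908 (0.25) | 0.375 (0.375) | 0.4092 (0.25) | 0.125 (0.0625) |

The discrepancy in Table 1 persists when $m\to\infty$ in part (b). By the central limit theorem, $(2|\hat J|-m)/\sqrt m$ then converges to the skew-normal law with density $2\phi(x)\Phi(x/\sqrt2)$. The total variation distance from the binomial tends to $\arcsin(3^{-1/2})/\pi\approx0.196$.

## 4. Geometric and spectral preliminaries

### 4.1. *Sheets and faces*

We consider all sheets at once, a sign-flipping device familiar from Wendel (1962). Put $I=\{1,\dots,m\}$, and for $s\in\{\pm1\}^m$ let
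$$K_s=\{x:s_ix_i\ge0\text{ for }i\in I\}.$$
The support of the maximizer has the same law on every sheet.

For $J\subset I$, let $L_J$ be spanned by the coordinates in $J$ and the last $f$ coordinates. Let $\lambda_J$ and $x^J$ be the top eigenvalue and a top unit eigenvector of the compression of $W$ to $L_J$. If $L_J=\{0\}$, put $\lambda_J=-\infty$. Define
$$(\varepsilon_i,y_i^J)=\begin{cases}(1,\ x_i^J),&i\in J,\\(-1,\ (Wx^J)_i),&i\in I\setminus J,\end{cases}
\qquad \sigma_i(J)=\varepsilon_i\operatorname{sgn}y_i^J.$$
Almost surely the top eigenvalues are simple and the $y_i^J$ are nonzero. The $\lambda_J$ are also distinct, because $\lambda_J$ increases strictly with $W_{ii}$ for $i\in J$ and does not depend on it for $i\in I\setminus J$.

Let $x$ maximize $x^TWx$ over unit vectors in $K_s$, and let $\hat J(s)$ be its support in $I$. A local maximum of a Rayleigh quotient on a subspace is global, so $x=\pm x^{\hat J(s)}$. Moving in the direction $s_ie_i$ shows that $s_i(Wx)_i\le0$ for $i\in I\setminus\hat J(s)$. Hence
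$$s=\pm\sigma(\hat J(s)).\tag{1}$$

Call $J$ *winning* if it equals $\hat J(s)$ for some $s$, or equivalently if $x^J$ is a maximizer on $K_{\sigma(J)}$. Since $\hat J(s)=\hat J(-s)$, relation (1) shows that $s\mapsto\hat J(s)$ is exactly two-to-one. This proves the following.

**Lemma 1.** *Exactly half of the subsets of $I$ are winning. If $s$ and $J$ are uniform and independent of $W$, then $(W,\hat J(s))$ has the law of $(W,J)$ conditioned on $J$ being winning.*

From now on $\hat J$ means $\hat J(s)$ with $s$ uniform. The next lemma is a form of the reverse Sauer inequality (see Bollobás and Radcliffe, 1995).

**Lemma 2.** *For every $Q\subset\mathbb R^k$,*
$$\#\{s:K_s\cap Q\ne\emptyset\}\ge\#\{J:L_J\cap Q\ne\emptyset\}.$$

*Proof.* Any set meets at least as many of the two sets $\{x_i\ge0\},\{x_i\le0\}$ as of the two sets $\mathbb R^k,\{x_i=0\}$. Make this replacement for $i=1,\dots,m$ in turn. ∎

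### 4.2. *The edge of the spectrum*

For a GOE matrix of order $n$, put $\epsilon=n^{-1/6}$ and
$$\Gamma_\alpha=\mu_1-\mu_\alpha,\qquad U_t=\sum_{\alpha\ge2}(\Gamma_\alpha+t)^{-1},\qquad R^2=\sum_{\alpha\ge2}\Gamma_\alpha^{-2}.$$

**Lemma 3.**

*(i) $\mathbb E\mu_1\ge\sqrt{2n}-C\epsilon$.*

*(ii) $\mathbb E|U_0-\sqrt{2n}|+\mathbb E|U_\epsilon-\sqrt{2n}|+\mathbb ER\le C/\epsilon$.*

*(iii) Adding $\pm\eta\epsilon$ to $\mu_1$ changes the joint law of the eigenvalues and eigenvectors by at most $C\eta$ in total variation.*

*Proof.* We use the loop equation of random matrix theory at the random point $\zeta=\mu_1+\epsilon$. Put $v_\alpha=(\zeta-\mu_\alpha)^{-1}$, so that $v_1$ is constant. The density in (F1) vanishes when two eigenvalues meet, so integration by parts gives
$$\mathbb E\Big[\sum_{\alpha\ge2}v_\alpha^2+\sum_{\alpha<\beta}v_\alpha v_\beta-\sum_\alpha\mu_\alpha v_\alpha\Big]=0.$$
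Since $\mu_\alpha v_\alpha=\zeta v_\alpha-1$, this is equivalent to
$$\mathbb E\Big[\sum_\alpha v_\alpha^2+\Big(\sum_\alpha v_\alpha-\zeta\Big)^2\Big]=\mathbb E\zeta^2-2n+2\epsilon^{-2}.$$
We have $\mathbb E\zeta^2\le(\mathbb E\mu_1+\epsilon)^2+1$. Nonnegativity of the left side gives (i). The right side is at most $C\epsilon^{-2}$, which gives the bound for $U_\epsilon$.

Integration by parts in $\mu_1$ alone gives $\mathbb EU_0=\mathbb E\mu_1$. The nonnegative variable $U_0-U_\epsilon$ therefore has mean at most $C/\epsilon$. Together with $R\le(\sum v_\alpha^2)^{1/2}+U_0-U_\epsilon$, this proves (ii).

If $h$ is the conditional density of $\mu_1$ given the other eigenvalues, then $\mathbb E\int|h'|=\mathbb E|U_0-\mu_1|\le C/\epsilon$. This proves (iii). ∎

Let $W^{(n)}$ be nested GOE matrices with top eigenpairs $(\lambda^{(n)},x^{(n)})$, padding vectors with zeros. The variables $\xi^{(n)}=\sqrt2\,(W^{(n+1)}x^{(n)})_{n+1}$ are independent standard normals. The next lemma is close to Theorem 2.4 of Bao *and others* (2025), which treats Wigner matrices with $r\le n^{2/3-c}$ by the same row-by-row recursion. We need the full range $r=o(n^{2/3})$.

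**Lemma 4.** *As $n\to\infty$:*

*(i) $\sqrt{2n}\,(\lambda^{(n+1)}-\lambda^{(n)})-(\xi^{(n)})^2\to0$ in $L^2$;*

*(ii) if $r=o(n^{2/3})$, then $|x^{(n+r)}\cdot x^{(n)}|\to1$ in probability.*

*Proof.* Write $\Delta=\lambda^{(n+1)}-\lambda^{(n)}$, and let $x_*$ be the last coordinate of $x^{(n+1)}$. Deleting that coordinate gives a test vector for $W^{(n)}$, whence
$$0\le\Delta\le2\|W^{(n+1)}\|\,x_*^2/(1-x_*^2).$$
By (F1) and (F2), $\sqrt n\,\Delta$ is bounded in $L^4$ for large $n$. In particular $P(\Delta>\epsilon)=O(n^{-4/3})$.

Let $c$ be the new diagonal entry. Let $\xi_\alpha/\sqrt2$ be the coordinates of the new column in the eigenbasis of $W^{(n)}$, so that $\xi_1=\xi^{(n)}$. The eigenvalue equation is
$$\xi_1^2/\Delta=2(\mu_1+\Delta-c)-\sum_{\alpha\ge2}\xi_\alpha^2/(\Gamma_\alpha+\Delta).$$
The sum is monotone in $\Delta$. Thus on $\{\Delta\le\epsilon\}$ we have $|\xi_1^2/\Delta-\sqrt{2n}|\le\Xi$, where
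$$\Xi=2|\mu_1-\sqrt{2n}|+2\epsilon+2|c|+\sum_{t\in\{0,\epsilon\}}\Big|\sum_{\alpha\ge2}\frac{\xi_\alpha^2}{\Gamma_\alpha+t}-\sqrt{2n}\Big|.$$
Given the spectrum, each inner sum has mean $U_t$ and variance at most $2R^2$. Lemma 3 gives $\mathbb E\Xi\le Cn^{1/6}$. Hence (i) holds in probability, and in $L^2$ by the fourth moment bound.

On the same event, $\Delta\ge\xi_1^2/\sqrt{2n}-\xi_1^2\Xi/(2n)$, and $\Xi$ is independent of $\xi_1$. Summing over $r$ steps gives
$$\lambda^{(n+r)}-\lambda^{(n)}\ge\sqrt{2(n+r)}-\sqrt{2n}-O_P\big(\sqrt{r/n}+rn^{-5/6}\big).$$
The error is $o_P(\epsilon)$, so (F1) and (F3) imply
$$\lambda^{(n+r)}-\lambda^{(n)}=\sqrt{2(n+r)}-\sqrt{2n}+o_P(\epsilon).\tag{2}$$

Now subtract $\eta\epsilon\,x^{(n)}x^{(n)T}$ from $W^{(n+r)}$. By Lemma 3, outside an event of probability $C\eta+o(1)$, this lowers $\lambda^{(n)}$ by $\eta\epsilon$, and (2) holds for the modified matrix too. It therefore lowers $\lambda^{(n+r)}$ by $\eta\epsilon+o(\epsilon)$. The test vector $x^{(n+r)}$ shows that the decrease is at most $\eta\epsilon(x^{(n+r)}\cdot x^{(n)})^2$. Since $\eta>0$ is arbitrary, (ii) follows. ∎

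We will also need to condition on a top eigenvector.

**Lemma 5.** *Given the top eigenvector $x$ of a GOE matrix of order $N$, its compression to $x^\perp$ has a density $\psi$ with respect to the GOE law on $x^\perp$. Evaluated at this compression, $\psi=O_P(N)$.*

*Proof.* By (F1), $\psi(\mu_2,\dots,\mu_N)=T(\mu_2)$, where
$$T(u)=c_N\int_u^\infty e^{-t^2/2}\prod_{\alpha\ge2}(t-\mu_\alpha)\,dt$$
and $c_N$ is a normalizing constant. The ratio $T(\mu_1)/T(\mu_2)$ is uniform on $(0,1)$, being the conditional survival function of $\mu_1$ evaluated at $\mu_1$.

Let $\mu'$ be the spectrum of the leading block of order $N-1$. Interlacing gives $\mu_\alpha\ge\mu'_\alpha$, and so
$$T(\mu_1)\le\frac{\mu_1-\mu_N}{\mu_1-\mu_1'}\,\psi(\mu').$$
Here $\mathbb E\psi(\mu')=1$, and the fraction is $O_P(N)$ by Lemma 4(i). ∎

## 5. Many prescribed signs: proof of part (a)

### 5.1. *A coarse approximation*

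**Lemma 6.** *If $m/k^{2/3}\to\infty$, then $(2|\hat J|-m)/\sqrt m$ converges in distribution to $N(0,1)$.*

*Proof.* Let $J$ be uniform. Lemma 2, with $Q=\{x:|x|=1,\ x^TWx>t\}$, shows that $\lambda_{\hat J}$ is stochastically at least $\lambda_J$.

Apply the comparison with $\sqrt2\,g\cdot x$ to the unit vectors of $K$ together with $0$. The projection of $g$ onto $K$ has mean squared length $k-m/2$, so $\mathbb E(\lambda_{\hat J})_+\le\sqrt{2k-m}$. Lemma 3(i), averaged over $|J|$, gives $\mathbb E(\lambda_J)_+\ge\sqrt{2k-m}-Ck^{-1/6}$. In the monotone coupling these positive parts therefore differ by $O_P(k^{-1/6})$.

By (F1),
$$\lambda_J=\sqrt{2(f+|J|)}+O_P(k^{-1/6}).\tag{3}$$
By Lemma 1 this also holds for $\hat J$. In the coupling, $|\hat J|-|J|=O_P(k^{1/3})=o_P(\sqrt m)$. ∎

### 5.2. *The chance that a candidate wins*

Let $W$ be GOE on $\mathbb R^n\oplus\mathbb R^q$. Let $(\lambda,x)$ be the top eigenpair of its first block, with a random sign for $x$, and write $Wx=\lambda x+z$ with $z\in\mathbb R^q$. For $p\le n$ put
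$$\mathcal C=\{y:x_iy_i\ge0\text{ for }i\le p,\quad z_iy_i\le0\text{ for }i>n\}.$$
Let $\gamma(n,p,q)$ be the probability that $x$ maximizes the quadratic form over unit vectors in $\mathcal C$. Lemma 1 says that, for $f+j\ge1$,
$$P(|\hat J|=j)=2B_j\,\gamma(f+j,j,m-j).\tag{4}$$

Increasing $p$ or decreasing $q$ removes competitors, and so cannot decrease $\gamma$. The remaining difficulty is the dependence on $n$.

**Proposition 7.** *If $n\to\infty$, $1\le p\le n$, $q=O(n)$ and $2\le r=O(\sqrt n)$, then*
$$\gamma(n+r,p,q)\le\gamma(n,p,q)+o(1).$$

The idea is that $r$ extra free coordinates help the competitors at least as much as independent GOE noise of variance $\tau=r/n$. Such noise merely rescales the smaller problem. The comparison behind the next lemma is that of Guerra and Toninelli (2002) and Aizenman *and others* (2003).

**Lemma 8.** *Let $2\le r=O(\sqrt n)$ and $d\in\{r-1,r\}$. Let $F$ be a function on the unit sphere of a Euclidean space $H$, bounded above and not identically $-\infty$. Let $Z$ and $Z'$ be independent GOE matrices on $H\oplus\mathbb R^d$ and $H$. For large $n$, with probability at least $1-n^{-2}$,*
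$$\begin{aligned}
&\sup_{\delta,v}\big\{F(\delta)+(\delta+\sqrt\tau v)^TZ(\delta+\sqrt\tau v)\big\}\\
&\qquad\ge\sup_\delta\big\{F(\delta)+\delta^T(Z+\sqrt\tau Z')\delta\big\}+\tau\sqrt{2(n+r)}-3\sqrt\tau\log n,
\end{aligned}$$
*where $\delta\in H$ and $v\in\mathbb R^d$ are unit vectors. This holds uniformly in $H$ and $F$.*

*Proof.* Condition on the compression of $Z$ to $H$. For two index points write $c=\delta\cdot\delta'$ and $c'=v\cdot v'$. The remaining random part on the left has covariance $2\tau cc'+\tau^2c'^2$.

With $Z''$ an independent GOE matrix of order $d$, the process
$$\sqrt\tau\,\delta^TZ'\delta+\sqrt{\tau+\tau^2}\,v^TZ''v$$
has the same variance, and its covariance is larger by $\tau(c-c')^2$. Thus (F2) orders the conditional means of the two suprema. By Lemma 3(i), the term in $v$ contributes at least
$$\sqrt{\tau+\tau^2}\,(\sqrt{2r}-C)=\tau\sqrt{2(n+r)}-O(\sqrt\tau).$$
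Finally apply the concentration bound in (F2), with $t=\sqrt\tau\log n$, to both suprema in the statement. ∎

*Proof of Proposition 7.* Note that $\sqrt\tau\log n=o(\epsilon)$, where $\epsilon=n^{-1/6}$.

**Step 1: rewriting the event.** In the $(n,p,q)$ problem, let $M$ be the compression of $W$ to $H=x^\perp$. The vector $z$ is $N(0,\tfrac12I_q)$ and independent of $(x,\lambda,M)$. For unit $\delta\in H$ define
$$F_{x,z}(\delta)=\sup\{2\alpha\,z\cdot\delta:\alpha x+\delta\in\mathcal C\},$$
with $\sup\emptyset=-\infty$. This is bounded above, since feasibility gives $z\cdot\delta\le0$ and $\alpha\ge-1/|x_1|$. It equals zero for $\delta\in H\cap\mathbb R^n$, and it is positively homogeneous in $z$.

For $y=\alpha x+\delta$,
$$y^TWy-\lambda|y|^2=\delta^TM\delta+2\alpha z\cdot\delta-\lambda|\delta|^2.$$
So $x$ wins exactly when
$$\lambda\ge\Theta(x,M,z):=\sup_{|\delta|=1}\{\delta^TM\delta+F_{x,z}(\delta)\}.$$
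Lemma 3(iii) gives
$$P\{\lambda+\eta\epsilon\ge\Theta(x,M,z)\}\le\gamma(n,p,q)+C\eta.\tag{5}$$

**Step 2: matching the candidates.** Let $W'$ be GOE on $\mathbb R^n\oplus\mathbb R^r\oplus\mathbb R^q$. Let $(\lambda',x')$ be the top eigenpair on the first two summands, and now write $W'x'=\lambda'x'+z$. Write the $\mathbb R^n$ component of $x'$ as $\rho x$, with $\rho>0$ and $|x|=1$.

With $Z'$ an independent GOE matrix on $\mathbb R^n\oplus\mathbb R^q$, set
$$\tilde W=(W'|_{\mathbb R^n\oplus\mathbb R^q}+\sqrt\tau Z')/\sqrt{1+\tau}.$$
This is GOE. Let $\tilde\lambda$ be the top eigenvalue of its first block.

Apply Lemma 8 with $H=\mathbb R^n$, $F=0$ and $d=r$. Its left side is at most $(1+\tau)\lambda'$, and $\tau\lambda'=\tau\sqrt{2(n+r)}+o_P(\epsilon)$. Hence $\lambda'\ge\sqrt{1+\tau}\,\tilde\lambda-o_P(\epsilon)$. Centred at $\sqrt{2(n+r)}$ and divided by $\epsilon$, both variables have the same limit. By (F3),
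$$\lambda'=\sqrt{1+\tau}\,\tilde\lambda+o_P(\epsilon).\tag{6}$$

**Step 3: transferring the competitors.** Let $H$ be the orthogonal complement of $x$ in $\mathbb R^n\oplus\mathbb R^q$, and define $\mathcal C$ from $x$ and $z$. Let $v$ range over the unit vectors in $\mathbb R^r$ orthogonal to $x'$. If $\delta\in H$ is a unit vector and $\alpha x+\delta\in\mathcal C$, then
$$(\alpha/\rho)x'+\delta+\sqrt\tau v$$
is feasible in the larger problem, and $\delta+\sqrt\tau v$ is orthogonal to $x'$. Thus, if $x'$ wins,
$$(1+\tau)\lambda'\ge\sup_{\delta,v}\big\{F_{x,z/\rho}(\delta)+(\delta+\sqrt\tau v)^TW'(\delta+\sqrt\tau v)\big\}.$$

Given $x'$ and $z$, the compression of $W'$ to $x'^\perp$ has the density $\psi$ of Lemma 5 relative to the GOE law, since its last $q$ rows remain independent Gaussians. The conclusion of Lemma 8, with $d=r-1$, therefore fails with probability at most
$$P(\psi>n^{3/2})+n^{-1/2}=o(1).$$

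Let $\tilde M$ be the compression of $\tilde W$ to $H$, and put $\kappa=1/(\rho\sqrt{1+\tau})$. Combining Lemma 8 with (6) gives, for each fixed $\eta>0$,
$$\gamma(n+r,p,q)\le P\{\tilde\lambda+\eta\epsilon\ge\Theta(x,\tilde M,\kappa z)\}+o(1).\tag{7}$$

**Step 4: restoring the correct law.** The vector $x$ need not be an eigenvector of the first block of $\tilde W$. To repair this, take the block of $\tilde M$ on $H\cap\mathbb R^n$. Keep its eigenvectors, and replace its ordered eigenvalues by the second through $n$th eigenvalues of the first block of $\tilde W$. Leave the other blocks unchanged, and call the result $M^*$. Interlacing gives $M^*\preceq\tilde M$, so (7) remains true with $M^*$ in place of $\tilde M$.

The construction is invariant under rotations of $\mathbb R^n$. Consequently $\tilde\lambda xx^T+M^*|_{H\cap\mathbb R^n}$ is rotation invariant and has a GOE spectrum. It is thus a GOE matrix with top eigenpair $(\tilde\lambda,x)$.

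Given the entries of $W'$ and $Z'$ outside their last $q$ rows and columns, the remaining blocks of $M^*$ and the vector $z$ are independent Gaussians with the required variances, because $x'\perp H$. Hence $(x,\tilde\lambda,M^*,z)$ has the law in Step 1, and $z$ is independent of $(x,\tilde\lambda,M^*,\kappa)$.

Finally, $\rho^{-2}-1$ is a ratio of independent $\chi_r^2$ and $\chi_n^2$ variables, so $\kappa=1+O_P(\sqrt r/n)$. Replacing $\kappa z$ by $z$ costs at most $\mathbb E\min(1,C\sqrt q\,|\kappa-1|)=o(1)$ in total variation. Now (5) and (7) prove the proposition on letting $\eta\to0$. ∎

### 5.3. *From the coarse approximation to individual probabilities*

Fix $D>0$, let $|j-m/2|\le D\sqrt m$, and put $n=f+j$ and $\ell=\lceil\sqrt m\rceil$. Then $n\ge k/3$ for large $k$. For $j-\ell\le i\le j$, the integer $r=2\ell+i-j$ lies between $\ell$ and $2\ell$. Monotonicity in $p$ and $q$, followed by Proposition 7, gives
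$$\gamma(f+2\ell+i,i,m-i)\le\gamma(n+r,j,m-j)\le\gamma(n,j,m-j)+o(1).$$
The error is uniform in $i$ and $j$, because the proposition holds along every admissible sequence.

Multiply by $2B_i$ and sum over $i$. By (4), the left side becomes $P(j-\ell\le|\hat J|\le j)$ in the problem with $k+2\ell$ traits. By Lemma 6 this equals $\sum_iB_i+o(1)$, and $\sum_iB_i$ is bounded away from zero. Hence
$$2\gamma(f+j,j,m-j)\ge1-o(1)$$
uniformly for $|j-m/2|\le D\sqrt m$.

Using (4) again and letting $D\to\infty$ gives $\sum_j\{B_j-P(|\hat J|=j)\}_+\to0$. Both sequences sum to one, so part (a) follows. ∎

## 6. Few prescribed signs: proof of part (b)

Now $m=o(k^{2/3})$. Let $u=x^\emptyset$, chosen using only the last $f$ rows and columns, and orient each $x^J$ so that $x^J\cdot u>0$. The variables $\xi_i=\sqrt2(Wu)_i$, $i\in I$, are independent standard normals. Put
$$S_J=\sum_{i\in I}\varepsilon_i\xi_i^2,\qquad V(s)=\sum_{i\in I}s_i\xi_i|\xi_i|.$$
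We show that a uniform $J$ is winning exactly when $S_J>0$, outside an event of vanishing probability.

### 6.1. *The value of a candidate*

By Lemma 4(ii), $\mathbb E|x^J-u|^2\to0$ uniformly over fixed $J$. For $i\notin J$, the relevant entries of row $i$ are independent of $x^J$ and $u$, so $\sqrt2(Wx^J)_i-\xi_i\to0$ in $L^2$. Both terms are standard normal, so the difference of their squares also tends to zero in $L^2$. Lemma 4(i) now gives
$$\sqrt{2k}\,(\lambda_{J\cup\{i\}}-\lambda_J)-\xi_i^2\to0\quad\text{in }L^2,$$
uniformly in $J$ and $i$.

These are the increments of $J\mapsto\sqrt{2k}\,\lambda_J-S_J/2$. The variance of a function on the discrete cube is at most the sum of its mean squared increments. Let $\bar\lambda$ be the average of the $\lambda_J$ over all subsets. For uniform $J$ we obtain
$$2\sqrt{2k}\,(\lambda_J-\bar\lambda)=S_J+o_P(\sqrt m).\tag{8}$$

### 6.2. *Almost every sheet has a candidate*

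**Lemma 9.** *The range of $\sigma$ contains a fraction $1-o_P(1)$ of $\{\pm1\}^m$. Consequently, for uniform $J$ and $s$, the laws of $(W,\sigma(J))$ and $(W,s)$ differ by $o(1)$ in total variation.*

*Proof.* Let $\lambda_J'$ be the top eigenvalue on $L_J\cap u^\perp$, and let $\Gamma_J$ be the gap between the top two eigenvalues on $L_J$. A unit vector orthogonal to $u$ has squared overlap at most $1-(x^J\cdot u)^2$ with $x^J$. Therefore
$$\lambda_J'\le\lambda_J-\Gamma_J(x^J\cdot u)^2.$$
Lemma 3(ii) gives $1/\Gamma_J=O_P(k^{1/6})$. Choose $h_k$ with $\sqrt{m/k}\ll h_k\ll k^{-1/6}$, and set $t=\bar\lambda-h_k$. By (8), a fraction $1-o_P(1)$ of the subsets satisfy $\lambda_J'<t<\lambda_J$.

Apply Lemma 2 to
$$Q=\{x:|x|=1,\ x\cdot u\ge0,\ x^TWx>t\}.$$
A fraction $1-o_P(1)$ of the sheets meet $Q$. On each such sheet take a maximizer $x$ in $K_s\cap Q$, with support $J$ in $I$.

If $x\cdot u>0$, the argument for (1) gives $s=\sigma(J)$. If $x\cdot u=0$, the same argument applies within $u^\perp$, which contains every $e_i$ with $i\in I$. In that case $\lambda_J'>t$, and $J$ determines $s$ up to sign. At most $2\#\{J:\lambda_J'>t\}=o_P(2^m)$ sheets are of this second kind.

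This proves the first assertion. The second follows because $\sigma$ maps between sets of equal size. ∎

### 6.3. *The value as a function of the sheet*

**Lemma 10.** *For uniform $J$, $V(\sigma(J))=S_J+o_P(\sqrt m)$.*

*Proof.* Call $i$ *discordant* if $y_i^J$ and $\xi_i$ have opposite signs. Then
$$S_J-V(\sigma(J))=2\sum_{i\text{ discordant}}\varepsilon_i\xi_i^2.\tag{9}$$

Each index is discordant with probability $o(1)$, uniformly. For $i\notin J$ this follows from Section 6.1. For $i\in J$, put $J'=J\setminus\{i\}$ and use the identity
$$(\lambda_J-\lambda_{J'})\,x^J\cdot x^{J'}=x_i^J\,(Wx^{J'})_i,$$
whose left side is positive with probability tending to one. This settles bounded $m$. By passing to subsequences, we may assume $m\to\infty$.

Condition on $J$, and consider either block, $J$ or $I\setminus J$, of size $d$. The joint law of the restrictions of $\xi$ and $y^J$ to this block is rotation invariant. Given $\xi$, the direction $\omega$ of the component of $y^J$ orthogonal to $\xi$ is thus uniform. With fresh independent variables $g\sim N(0,1)$ and $\chi_{d-1}$, put
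$$\xi'=g\,\xi/|\xi|+\chi_{d-1}\omega.$$
Then $\xi'$ is standard normal and independent of $\xi$. Moreover $y^J$ is a positive multiple of $\xi\cos\theta+\xi'\sin\theta$ for a random $\theta\in[0,\pi]$.

Index $i$ is discordant exactly when $\varphi_i<\theta$, where $\varphi_i=\operatorname{arccot}(-\xi_i'/\xi_i)$ is uniform on $(0,\pi)$. The pairs $(\varphi_i,\xi_i)$ are independent and identically distributed. Put
$$\Psi(t)=\mathbb E[\xi_i^2;\varphi_i<t]=\frac2\pi\int_0^t\sin^2\varphi\,d\varphi.$$
By the functional central limit theorem, the processes
$$\frac{\#\{i:\varphi_i<t\}-td/\pi}{\sqrt d},\qquad\frac{\sum_{\varphi_i<t}\xi_i^2-d\,\Psi(t)}{\sqrt d}\tag{10}$$
converge weakly, in the uniform norm, to continuous processes vanishing at $0$. They are therefore $O_P(1)$ at any random argument, and $o_P(1)$ at an argument tending to zero in probability.

Let $(d_1,\theta_1)$ and $(d_2,\theta_2)$ belong to the two blocks, so that $d_1,d_2=m/2+O_P(\sqrt m)$. There are $o_P(m)$ discordant indices, so both angles tend to zero.

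By Lemma 9, $\sum_i\sigma_i(J)\operatorname{sgn}\xi_i=O_P(\sqrt m)$. Since also $\sum_i\varepsilon_i=O_P(\sqrt m)$, the numbers of discordant indices in the two blocks differ by $O_P(\sqrt m)$. The first process in (10) then gives $\theta_1-\theta_2=O_P(m^{-1/2})$.

By the second process, (9) equals
$$2d_1\Psi(\theta_1)-2d_2\Psi(\theta_2)+o_P(\sqrt m).$$
This is $o_P(\sqrt m)$ because $\Psi(0)=\Psi'(0)=0$. ∎

### 6.4. *Identifying the winner*

Fix $\eta>0$. Call $s$ *regular* if some $J'$ has $\sigma(J')=s$ and
$$|2\sqrt{2k}\,(\lambda_{J'}-\bar\lambda)-V(s)|\le\eta\sqrt m.$$
By (8) and Lemmas 9 and 10, a fraction $1-o_P(1)$ of the sign vectors are regular. By Lemma 9 again, $-\sigma(J)$ is regular with probability tending to one.

Let $J'$ be a corresponding subset. Then $-x^{J'}\in K_{\sigma(J)}$, so a winning $J$ must have $\lambda_J\ge\lambda_{J'}$. Since $V$ is odd, this implies
$$S_J\ge-S_J-\eta\sqrt m-o_P(\sqrt m).$$
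Thus $P(J\text{ winning},\ S_J<-\eta\sqrt m)\to0$.

The variable $S_J/\sqrt m$ has a continuous law for fixed $m$, and converges to $N(0,3)$ as $m\to\infty$. Letting $\eta\to0$ gives $P(J\text{ winning},\ S_J\le0)\to0$. The events $\{J\text{ winning}\}$ and $\{S_J>0\}$ both have probability $\tfrac12$, so their symmetric difference has vanishing probability.

Finally, $P(S_J>0\mid|J|=j)=P(\chi_j^2>\chi_{m-j}^2)$. Lemma 1 completes the proof of part (b). ∎

## 7. Discussion

Counting candidates gives the binomial probabilities, but only half of the candidates win. With few prescribed signs, two nearly opposite effect vectors compete on each sheet. The one that agrees better with the prescribed directions wins, which favours large $\nu$. With many prescribed signs, winning becomes asymptotically independent of the size of the support.

The return of the binomial probabilities does not restore the chi-square mixture that Han and Chang rejected. Equation (3) and Lemma 1 give $LRT=2\nu+O_P(k^{1/3})$, whereas a $\chi^2_\nu$ component would be centred at $\nu$.

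Our results concern the Gaussian limit problem, so the number of families tends to infinity before the number of traits. We have not obtained rates of convergence, and part (a) should not be read as an accurate approximation for a handful of traits. The window $m\asymp k^{2/3}$, correlations among the sign-constrained traits, and nonproportional $G$ and $E$ are not treated here.

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B* **68**, 214403.

Amelunxen, D. and Lotz, M. (2014). Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016.

Amos, C. I., de Andrade, M. and Zhu, D. K. (2001). Comparison of multivariate tests for genetic linkage. *Human Heredity* **51**, 133–144.

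Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

Bollobás, B. and Radcliffe, A. J. (1995). Defect Sauer results. *Journal of Combinatorial Theory A* **72**, 189–208.

Chen, X., Peng, J. and Zhang, S. (2013). Sparse solutions to random standard quadratic optimization problems. *Mathematical Programming* **141**, 273–293.

Forrester, P. J. and Nagao, T. (2011). Determinantal correlations for classical projection processes. *Journal of Statistical Mechanics*, P08011.

Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics* **230**, 71–79.

Han, S. S. and Chang, J. T. (2008). Reconsidering the asymptotic null distribution of likelihood ratio tests for genetic linkage in multivariate variance components models. arXiv:0808.2000.

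Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* **50**, 403–418.

Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory* **62**, 1458–1484.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* **82**, 605–610.

Tracy, C. A. and Widom, H. (1996). On orthogonal and symplectic matrix ensembles. *Communications in Mathematical Physics* **177**, 727–754.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica* **11**, 109–111.
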